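\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\operatorname{Id}}
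\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Match}{\operatorname{Match}}

\title{Near-Minimax Removal of Random Dead Lines in Polynomial Time\\ under Nonlocal Low-Rank Priors with Unknown Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlocal low-rank methods restore a hyperspectral image (HSI) by grouping its blocks, and the groups must be found from the damaged image itself. In this paper, we show that for dead line removal, not knowing the groups costs almost nothing in the worst-case error. We consider bounded HSIs of low spectral rank whose full band blocks, at every dyadic size in a given range, split into unknown low-rank groups of disjoint blocks. Each line is dead independently with a fixed probability, and the positions of the dead lines are known. We propose an algorithm that alternates between refilling these lines and a semidefinite form of block matching, run from large blocks to small ones. It takes polynomial time for all ranks and needs no incoherence or separation condition. Under mild conditions on the parameters, its mean squared error is within a factor $n^{o(1)}$ of the minimax risk, where $n$ is the number of entries, and the lower bound holds even when the groups are revealed. The same is true with additional Gaussian noise of known bounded variance if the range of block sizes reaches the image size. The rate shows that a multi-scale prior can be polynomially stronger than the prior at any single block size. As a special case, a bounded matrix whose rows lie in an arbitrary union of subspaces can be completed from a constant random fraction of its entries, in polynomial time, with minimax mean squared error up to logarithms.
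\end{abstract}

\section{Introduction}\label{sec:intro}

A hyperspectral image (HSI) has two spatial modes and one spectral mode. A faulty detector element damages a whole mode-$1$ fiber, which appears as a dead line or a stripe. The observed HSI is commonly written as
\begin{equation}\label{eq:obs}
\cD=\cL+\cS+\cN\in\mathbb{R}^{I\times I\times B},
\end{equation}
where $\cL$ is the clean HSI, $\cS$ collects the dead lines and stripes, and $\cN$ is white Gaussian noise.

Many successful restoration methods rely on nonlocal self-similarity \cite{buades,dabov,gu}. They use block matching to find related blocks and then process each group jointly. Liu, Yu, Lu, and Chen \cite{liu} combined global, local, and nonlocal low-rank tensor priors with an $\ell_{2,p}$ penalty on $\cS$. Their method matches blocks on a preliminary estimate, and their experiments indicate that several scales work better than one. With the groups held fixed, they proved that the accumulation points of their algorithm are stationary. This leaves open how accurately such priors determine $\cL$, whether that accuracy can be reached efficiently when the groups are unknown, and how much is gained from several scales.

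For patch based methods, risk bounds are known for nonlocal means in Gaussian noise \cite{arias,maleki}, but they cover neither low-rank groups nor dead lines. The closest result for missing data is due to Cai, Choi, Li, and Yin \cite{cai}, who proved an inpainting guarantee for low-rank patch groups. There the groups are given and satisfy incoherence conditions.

With unknown groups, even the simplest case is the high-rank matrix completion problem, in which $N$ partly observed vectors in $\mathbb{R}^B$ lie in a union of $K$ subspaces of dimension $r$. Eriksson, Balzano, and Nowak \cite{eriksson} gave an algorithm for incoherent subspaces with very many suitably spread vectors; Pimentel-Alarc\'on and Nowak \cite{pimentel} proved identifiability for generic data, without an efficient algorithm; Tsakiris and Vidal \cite{tsakiris} analyzed sparse subspace clustering \cite{elhamifar} with missing entries under geometric separation conditions. These results give exact recovery or exact clustering under their assumptions and are not implied by ours. Without such assumptions, one can apply the bound of Foygel and Srebro \cite{foygel} for bounded matrices of rank $Kr$. At a fixed sampling rate it gives a mean squared error of about $Kr/N+Kr/B$, which is uninformative once $Kr\ge B$.

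We study \eqref{eq:obs} in the following setting, where $I$ is a power of two and $n=I^2B$.
\begin{itemize}
\item \emph{Damage.} The entries are divided into \emph{cells}. In the main case, labeled $d=1$, a cell is a mode-$1$ fiber. In the case $d=2$, a cell is a single entry. Each cell is alive with probability $\rho\in(0,1]$, and we are told which cells are dead. On a dead cell $\cS$ is arbitrary. On a live cell $\cS$ is a constant $N(0,\tau^2)$ offset, which models a stripe. The entries of $\cN$ are $N(0,\sigma^2)$. The states of the cells, the offsets, and the entries of $\cN$ are independent. The numbers $\rho$ and $\sigma,\tau\in[0,1]$ are known.

\item \emph{Prior.} Let $R\le B$, $K$, and $r$ be positive integers, and let $\ell_-\le\ell_+\le I$ be powers of two. The class $\mathbb{F}$ consists of all $\cL\in[0,1]^{I\times I\times B}$ with two properties.

(G) The mode-$3$ unfolding of $\cL$ has rank at most $R$.

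(NL) For each power of two $\ell\in[\ell_-,\ell_+]$, the $\ell\times\ell\times B$ blocks of $\cL$, taken at all positions with zero padding, can be partitioned into at most $K\ell^2$ groups. The blocks in each group are pairwise disjoint and span a space of dimension at most $r$.

The five parameters are known. The groups are unknown and need not be related across sizes.
\end{itemize}

Since $\ell^2$ blocks contain any given pixel, at least $\ell^2$ groups are needed, and $K$ is the number of groups per offset. A similar normalization is used for exact repeats in two-dimensional compression \cite{carfagna}. Properties (G) and (NL) are versions of the global and nonlocal priors of \cite{liu}, with $r$ playing the role of the rank along the similarity mode. Unlike \cite{liu}, we ask for disjoint blocks within a group, allow many block sizes, and impose no other Tucker rank constraints.

Our results are expressed through the quantities
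\begin{equation}\label{eq:rate}
R_*=\min\{R,Kr\ell_-^d\},\qquad
\psi=\frac{Kr(R\ell_-^d+r)}{I^d}+\frac{r}{\ell_+^d},\qquad
\Psi=\frac{R_*}{I^d}+\frac{\psi}{B}.
\end{equation}
The paper makes three contributions.
\begin{itemize}
\item We propose a multi-scale matching and refilling (MMR) algorithm whose running time is polynomial in $n$, with an exponent independent of the ranks. For fixed $\rho$ and $\sigma=\tau=0$, its mean squared error on $\mathbb{F}$ is at most $n^{o(1)}\Psi$. Theorem~\ref{thm:upper} also covers Gaussian noise, Gaussian stripes, and HSIs outside $\mathbb{F}$.

\item We prove that this is optimal. If $\rho\in(0,1)$ is fixed, $K\ge12$, and $\psi\le R$, then every estimator has worst-case error of order at least $\Psi$, even if it is given the groups. For dead lines with $\tau=0$, MMR remains optimal up to $n^{o(1)}$ for every $\sigma\le1$, provided that $Kr\ell_+^2\ge I^2$ or $B\le r$.

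\item We quantify the benefit of several scales. For a one-band image with dead lines, under the same assumptions, the minimax error is $n^{o(1)}Kr^2/I$ when (NL) holds at all sizes. When (NL) is assumed at only one size, it is at least of order $\sqrt{Kr^2/I}$, whichever size is chosen. We also obtain the optimal error $Kr/N+r/B$, up to logarithms, for high-rank completion of bounded matrices at a fixed sampling rate.
\end{itemize}

To our knowledge, no polynomial-time guarantee at this rate was known for unknown groups, even at one scale. The main step is to show that the error of matching is controlled by the Frobenius norm of the current restoration error, however unevenly that error is distributed. One pass then turns a mean squared error $\varepsilon$ into roughly $\sqrt{\Psi\varepsilon}+\Psi$, and repeated passes reach $\Psi$. This self-improvement is related to the optimistic rates of \cite{srebro}.

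Section~\ref{sec:prelim} fixes the notation and defines the filters that replace explicit groups. Section~\ref{sec:alg} describes the MMR algorithm, and section~\ref{sec:analysis} bounds its error. Section~\ref{sec:app} proves the lower bound and derives the minimax rates. Section~\ref{sec:concl} concludes.

\section{Notations and Preliminaries}\label{sec:prelim}

\subsection{Notations}

We use calligraphic letters for tensors, bold letters for matrices and vectors, and script letters for operators. The symbols $\|\cdot\|_F$, $\|\cdot\|_\infty$, and $\odot$ denote the Frobenius norm, the largest absolute entry, and the entrywise product. For an operator, $\|\cdot\|$ is the spectral norm. We write $x\lesssim y$ if $x\le c_0y$ for an absolute constant $c_0$, and we set $\Lambda=\log_2(8n)$.

The pixels form the set $\Omega=\{0,\dots,I-1\}^2$. The entry of $\cV$ at pixel $a=(a_1,a_2)$ and band $k$ is $\cV(a,k)$, and it is zero for $a\notin\Omega$. A mode-$1$ fiber is obtained by fixing $a_2$ and $k$. A cell thus has $I^{2-d}$ entries and lies in one band. For a cell $c$, the tensor $\boldsymbol{1}_c$ is its indicator, and $\cV_c=\boldsymbol{1}_c\odot\cV$.

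Let $Q_\ell=\{0,\dots,\ell-1\}^2$ and $\mathbb{P}_\ell=\{-\ell+1,\dots,I-1\}^2$, so that $|\mathbb{P}_\ell|\le4I^2$. The block of size $\ell$ at position $i\in\mathbb{P}_\ell$ is
\[
(\sB_i\cV)(o,k)=\cV(i+o,k),\qquad o\in Q_\ell,\quad 1\le k\le B.
\]
The blocks at $i$ and $j$ are disjoint if $\|i-j\|_\infty\ge\ell$. Property (NL) refers to partitions of $\mathbb{P}_\ell$. Every pixel lies in $\ell^2$ blocks, and hence
\begin{equation}\label{eq:tight}
\sum_i\|\sB_i\cV\|_F^2=\ell^2\|\cV\|_F^2 .
\end{equation}

We say that a random variable $Z$ is $\nu$-sub-Gaussian if $\E e^{tZ}\le e^{t^2\nu^2/2}$ for all real $t$. If $Z_1,\dots,Z_M$ are $1$-sub-Gaussian, not necessarily independent, then
\begin{equation}\label{eq:max}
\E\max_{j}|Z_j|\le\sqrt{2\ln(2M)}.
\end{equation}

\subsection{Spatial and spectral filters}

Instead of searching for groups, we search for a linear filter that nearly reproduces $\cL$. This follows the philosophy of structure-blind recovery \cite{ostrovsky}, where the filters are convolutions. For a symmetric matrix $\bC$ indexed by $\mathbb{P}_\ell$, define
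\begin{equation}\label{eq:filter}
\sA_{\bC}=\ell^{-2}\sum_{i,j}C_{ij}\,\sB_i^\top\sB_j .
\end{equation}
This operator replaces each block by a combination of blocks and averages the overlaps. It acts on every band through the same symmetric matrix
\begin{equation}\label{eq:entries}
A_{aa'}=\ell^{-2}\sum_{o\in Q_\ell}C_{a-o,\,a'-o},\qquad a,a'\in\Omega .
\end{equation}

We divide $\mathbb{P}_\ell$ into \emph{tiles} according to the value of $(\lfloor i_1/\ell\rfloor,\lfloor i_2/\ell\rfloor)$. For tiles $u$ and $v$, let
\[
m_{uv}=\ell^{-2}\sum_{i\in u,\,j\in v}|C_{ij}|.
\]
Set $\gamma=\sqrt{6r\Lambda}$ and $\kappa=6Kr\Lambda^2$. The set $\mathbb{A}_\ell$ of \emph{spatial filters} consists of all $\sA_{\bC}$ such that, for some numbers $\theta_v\ge0$,
\begin{subequations}\label{eq:con}
\begin{align}
&\boldsymbol{0}\preceq\bC\preceq\bI,\qquad \max_i\sum_j|C_{ij}|\le\gamma,\qquad \tr\bC\le\kappa\ell^2,\label{eq:cona}\\
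&C_{ij}=0\quad\text{whenever }0<\|i-j\|_\infty<\ell,\label{eq:conb}\\
&\sum_{i,j:\ i_2=j_2}|C_{ij}|\le2\kappa I\ell,\label{eq:conc}\\
&\sum_v\theta_v\le\kappa,\qquad \sum_v m_{uv}^2/\theta_v\le1\quad\text{for every tile }u.\label{eq:cond}
\end{align}
\end{subequations}
Here $0/0=0$ and $x/0=\infty$ for $x>0$. Constraints of the type \eqref{eq:cona} are familiar from sparse principal component analysis \cite{vu}. Constraint \eqref{eq:conc} limits how much a filter relies on a single line. Constraint \eqref{eq:cond} protects against errors concentrated in a small region.

The set $\mathbb{A}_{\rm sp}$ of \emph{spectral filters} is defined by \eqref{eq:filter} and \eqref{eq:cona} alone, with the following conventions. The index $i$ runs over the bands, $\sB_i$ extracts band $i$, $\ell$ is replaced by $1$, and $(K,r)$ is replaced by $(1,R)$ in $\gamma$ and $\kappa$. Then $\sA_{\bC}\cV=\cV\times_3\bC$, and \eqref{eq:tight} still holds.

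For both kinds of filter, $\langle\cV,\sA_{\bC}\cV\rangle=\ell^{-2}\langle\bC,\boldsymbol{G}\rangle$, where $\boldsymbol{G}\succeq\boldsymbol{0}$ is the Gram matrix of the blocks $\sB_i\cV$. By \eqref{eq:tight} and \eqref{eq:cona}, every filter satisfies
\begin{equation}\label{eq:contraction}
0\preceq\sA\preceq\Id .
\end{equation}

\section{Multi-scale Matching and Refilling Algorithm}\label{sec:alg}

The algorithm makes $\lceil\Lambda\rceil$ passes. Each pass computes filters from the current estimate and then updates the estimate. We set
\[
s=\log_2(\ell_+/\ell_-),\qquad T=\lceil\sqrt s\,\rceil,\qquad \ell_t=\max\{\ell_-,2^{-tT}\ell_+\}\quad(0\le t\le T).
\]
Thus $\ell_0=\ell_+$, $\ell_T=\ell_-$, and $\ell_t\le\ell_{t-1}\le2^T\ell_t$.

\subsection{Splitting and refilling}

We first turn the data into $J=\lceil\Lambda\rceil(2T+5)$ independent copies. This uses two standard devices, mask splitting (see \cite{hardt}) and Gaussian cloning (see \cite{brennan}).

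Define $q$ by $1-(1-q)^J=\rho$, so that $q\ge\rho/J$. For each live cell, draw $J$ independent Bernoulli$(q)$ variables conditioned on not all being zero. For each dead cell, take $J$ zeros. Unconditionally, this gives independent masks $\cM_1,\dots,\cM_J$ that are constant on cells and have independent Bernoulli$(q)$ values.

Next, draw independent tensors $\mathcal{G}_1,\dots,\mathcal{G}_J$, each the sum of $N(0,J\tau^2)$ cell offsets and $N(0,J\sigma^2)$ white noise. Their average $\bar{\mathcal{G}}$ has the law of the original offsets plus noise, and it is independent of the differences $\mathcal{G}_j-\bar{\mathcal{G}}$. Hence the pairs $(\cM_j,\ \cM_j\odot(\cD+\mathcal{G}_j-\bar{\mathcal{G}}))$ are independent. Each has the law of
\[
\bigl(\cM,\ \cM\odot(\cL+\widetilde{\cS}+\widetilde{\cN})\bigr),
\]
where $\widetilde{\cS}$ consists of $N(0,J\tau^2)$ cell offsets, $\widetilde{\cN}$ is $N(0,J\sigma^2)$ white noise, and $\cM,\widetilde{\cS},\widetilde{\cN}$ are independent.

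Given the current estimate $\cL^p\in[0,1]^{I\times I\times B}$, a \emph{refill} takes one unused copy and forms
\[
\cY=\cL^p+q^{-1}\cM\odot(\cL+\widetilde{\cS}+\widetilde{\cN}-\cL^p).
\]
This is the unbiased correction used in the golfing scheme \cite{gross}. With $\cE=\cL-\cL^p$, we have $\|\cE\|_\infty\le1$ and
\begin{equation}\label{eq:W}
\cY=\cL+\cW,\qquad \cW=(q^{-1}\cM-1)\odot\cE+q^{-1}\cM\odot(\widetilde{\cS}+\widetilde{\cN}).
\end{equation}
Conditionally on everything computed earlier, $\cW$ has mean zero.

\subsection{The update of the filters}

As in \cite{dabov,liu}, matching is performed on filtered data. Given an operator $\sA$ and a set of filters $\mathbb{A}$, the step $\Match(\sA,\mathbb{A})$ takes two refills $\cY'$ and $\cY''$. It returns a filter $\sA^+\in\mathbb{A}$ whose objective value is within $1$ of
\begin{equation}\label{eq:sdp}
\max_{\mathscr{H}\in\mathbb{A}}\ \langle\sA\cY',\mathscr{H}\sA\cY''\rangle .
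\end{equation}

The objective is linear in $\bC$. The constraints \eqref{eq:con} are convex in $(\bC,\theta)$, because $m_{uv}$ is convex and nonnegative, and $x^2/\theta$ is jointly convex and nondecreasing in $x\ge0$. They have a semidefinite description of polynomial size. We may assume $K,r\le4n$ when counting operations, since (NL) holds automatically otherwise. Within the subspace \eqref{eq:conb}, the feasible set is then polynomially bounded. It contains a ball of inverse polynomial radius around the point where $\bC=\bI/(8n)$ and the $\theta_v$ are equal with sum $\kappa/2$. The spectral case is the same without $\theta$. Therefore the ellipsoid method \cite{gls} finds $\sA^+$ in polynomial time. As usual, we count real arithmetic operations and random draws at unit cost.

\subsection{The update of the estimate}

After computing a spatial filter $\sA_T$ of size $\ell_-$ and a spectral filter $\sA_{\rm sp}$, we take one more refill $\cY$ and set
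\begin{equation}\label{eq:update}
\cL^{p+1}=\operatorname{Proj}_{[0,1]}(\sA_{\rm sp}\sA_T\cY),
\end{equation}
where the projection is entrywise. The complete procedure is Algorithm~\ref{alg}. Each pass uses at most $2T+5$ copies.

\begin{algorithm}[h]
\caption{Multi-scale matching and refilling (MMR)}\label{alg}
\begin{algorithmic}[1]
\STATE Split the data into $J$ copies and set $\cL^0=0$.
\FOR{$p=0,\dots,\lceil\Lambda\rceil-1$}
\STATE Set $\sA_{-1}=\Id$ and compute $\sA_t=\Match(\sA_{t-1},\mathbb{A}_{\ell_t})$ for $t=0,\dots,T$.
\STATE If $R<Kr\ell_-^d$, compute $\sA_{\rm sp}=\Match(\Id,\mathbb{A}_{\rm sp})$. Otherwise set $\sA_{\rm sp}=\Id$.
\STATE Compute $\cL^{p+1}$ by \eqref{eq:update}.
\ENDFOR
\STATE Output $\widehat{\cL}=\cL^{\lceil\Lambda\rceil}$.
\end{algorithmic}
\end{algorithm}

\section{Error Analysis of the MMR Algorithm}\label{sec:analysis}

In this section $\cL$ is an arbitrary tensor in $[0,1]^{I\times I\times B}$. The class $\mathbb{F}$ is compact and contains $0$. We let $\cL^\circ$ be a nearest point of $\mathbb{F}$ to $\cL$ and put $\Delta=\|\cL-\cL^\circ\|_F$. We also set
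\begin{equation}\label{eq:Psi0}
\Psi_0=\Bigl(\frac{R_*}{I^2}+\frac{Kr^2}{I^2B}+\frac{r}{\ell_+^2B}\Bigr)^{1/2},\qquad
\Theta=\frac{4^TJ\Lambda^{5/2}}{q^2}.
\end{equation}
Note that $n\Psi\ge1$ and $\Theta\ge1$.

First, we show that each set of filters contains one that nearly reproduces $\cL^\circ$. No incoherence assumption is needed, because any group can be cut into a few parts with uniformly small ridge leverage scores. The idea of lowering leverage scores by discounting a few rows appears in \cite{cohen}.

\begin{lemma}\label{lem:oracle}
Let $\mathbb{A}$ be $\mathbb{A}_{\rm sp}$, or $\mathbb{A}_\ell$ for a power of two $\ell\in[\ell_-,\ell_+]$. Then some $\sA^\circ\in\mathbb{A}$ satisfies $\langle\cL^\circ,(\Id-\sA^\circ)\cL^\circ\rangle\le1$.
\end{lemma}

\begin{proof}
Consider $\mathbb{A}_\ell$, and let $\bx_i$ be the vectorization of $\sB_i\cL^\circ$. There are at most $4n$ such vectors, and $\|\bx_i\|_2^2\le n$. Put $\epsilon=1/(4n)$. For a subset $X$ of a group $G$ from (NL), define
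\[
\boldsymbol{H}_X=\epsilon\bI+\sum_{i\in X}\bx_i\bx_i^\top,\qquad
P^X_{ij}=\bx_i^\top\boldsymbol{H}_X^{-1}\bx_j\quad(i,j\in X),\qquad
\phi(X)=\ln\det(\boldsymbol{H}_X/\epsilon).
\]
The vectors in $G$ span at most $r$ dimensions, so $0\le\phi(X)\le r\ln(1+16n^3)\le3r\Lambda$. The matrix determinant lemma gives
\[
\phi(X\setminus\{i\})=\phi(X)+\ln(1-P^X_{ii})\le\phi(X)-P^X_{ii}.
\]

Start with $X=G$. While some $i\in X$ has $P^X_{ii}>6r\Lambda/|G|$, delete one such $i$. By the bounds on $\phi$, fewer than $|G|/2$ indices are deleted. The final set satisfies $P^X_{ii}\le6r\Lambda/|X|$ for all $i\in X$. Repeat the procedure with the deleted indices in place of $G$. This partitions $G$ into at most $\Lambda$ parts, each with this property.

Do this for every group. Let $\bP$ be the block diagonal matrix with blocks $\bP^X$, and put $\lambda_i=6r\Lambda/|X|$ for $i$ in the part $X$. If the Gram matrix $\boldsymbol{G}_X$ of a part has eigenvalues $g_k$, then $\bP^X=\boldsymbol{G}_X(\boldsymbol{G}_X+\epsilon\bI)^{-1}$ has eigenvalues $g_k/(g_k+\epsilon)$. Hence $\boldsymbol{0}\preceq\bP\preceq\bI$ and $\langle\bI-\bP^X,\boldsymbol{G}_X\rangle\le\epsilon|X|$. Summing over the parts gives
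\[
\langle\cL^\circ,(\Id-\sA_{\bP})\cL^\circ\rangle\le\ell^{-2}\cdot4n\epsilon\le1 .
\]

It remains to check \eqref{eq:con}. Since $\bP^2\preceq\bP$, $\bP\succeq\boldsymbol{0}$, and there are at most $K\ell^2\Lambda$ parts,
\begin{equation}\label{eq:lev}
\sum_jP_{ij}^2\le P_{ii}\le\lambda_i,\qquad |P_{ij}|\le\lambda_i,\qquad \sum_i\lambda_i\le\kappa\ell^2 .
\end{equation}
The Cauchy--Schwarz inequality gives $\sum_j|P_{ij}|\le\sqrt{|X|\lambda_i}=\gamma$, so \eqref{eq:cona} holds. Disjointness within groups gives \eqref{eq:conb}. It also shows that a group has at most $I/\ell+1\le2I/\ell$ members with a given second coordinate. Together with \eqref{eq:lev}, this gives \eqref{eq:conc}.

For \eqref{eq:cond}, take $\theta_v=\ell^{-2}\sum_{j\in v}\lambda_j$, so that $\sum_v\theta_v\le\kappa$. Blocks whose positions lie in the same tile overlap. Thus for each $j\in v$ at most one $i\in u$ has $P_{ij}\ne0$, and then $\lambda_i=\lambda_j$. The Cauchy--Schwarz inequality over these pairs yields
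\[
m_{uv}^2\le\theta_v\,\ell^{-2}\sum_{i\in u,\,j\in v}P_{ij}^2/\lambda_i .
\]
By \eqref{eq:lev}, $\sum_vm_{uv}^2/\theta_v\le\ell^{-2}|u|\le1$.

For $\mathbb{A}_{\rm sp}$, property (G) says that the bands form one group of rank at most $R$. The same construction applies, and only \eqref{eq:cona} is required.
\end{proof}

Second, we bound how errors propagate through a filter. Algorithm~\ref{alg} makes three types of call $\Match(\sA,\mathbb{A})$. To each type we attach two numbers $\mu$ and $\chi$.
\begin{center}
\begin{tabular}{c|l|l|c|c}
Type & $\sA$ & $\mathbb{A}$ & $\mu$ & $\chi$\\ \hline
I & $\Id$ & $\mathbb{A}_\ell$ with $\ell=\ell_+$ & $2I/\ell_+$ & $\ell_+^{2-d}$\\
II & in $\mathbb{A}_{\ell'}$ with $\ell\le\ell'\le2^T\ell$ & $\mathbb{A}_\ell$ & $36\cdot4^T\sqrt\kappa$ & $I^{2-d}$\\
III & $\Id$ & $\mathbb{A}_{\rm sp}$ with $R=R_*$ & $\sqrt B$ & $I^{2-d}$
\end{tabular}
\end{center}
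Below, $\ell$, $\gamma$, and $\sB_i$ are those belonging to $\mathbb{A}$. In the three types, $\gamma^2\mu^2/n$ equals, up to an absolute constant,
\[
\Lambda\frac{r}{\ell_+^2B},\qquad 16^T\Lambda^3\frac{Kr^2}{I^2B},\qquad \Lambda\frac{R_*}{I^2},
\]
respectively. Comparing with \eqref{eq:rate} and \eqref{eq:Psi0}, we have in all cases
\begin{equation}\label{eq:table}
\gamma\mu\lesssim4^T\Lambda^{3/2}\sqrt n\,\Psi_0,\qquad
\gamma\mu\sqrt\chi\lesssim4^T\Lambda^{3/2}\sqrt{n\Psi}.
\end{equation}
Write $\cF_{ij}(\cV)=\sA\sB_i^\top\sB_j\cV$. This tensor has at most $\chi$ nonzero entries in each cell, since in type I it is supported in one block.

\begin{lemma}\label{lem:prop}
For a call of any type, every $\bC$ satisfying the constraints of $\mathbb{A}$, and all tensors $\cV$ and $\cE$,
\begin{align}
\ell^{-2}\sum_{i,j}|C_{ij}|\,\|\cF_{ij}(\cV)\|_F&\le\gamma\mu\|\cV\|_F,\label{eq:prop1}\\
\ell^{-2}\sum_{i,j}|C_{ij}|\,\|\cE\odot\cF_{ij}(\cV)\|_F&\le\gamma\mu\|\cV\|_\infty\|\cE\|_F.\label{eq:prop2}
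\end{align}
\end{lemma}

\begin{proof}
In types I and III we have $\|\cF_{ij}(\cV)\|_F\le\|\sB_j\cV\|_F$ and $\|\cE\odot\cF_{ij}(\cV)\|_F\le\|\cV\|_\infty\|\sB_i\cE\|_F$. If there are $M$ indices, then \eqref{eq:tight} gives $\sum_j\|\sB_j\cV\|_F\le\sqrt M\ell\|\cV\|_F$, and likewise for $\cE$. The absolute row and column sums of $\bC$ are at most $\gamma$, and $\sqrt M/\ell\le\mu$. Both inequalities follow.

In type II, write $\sA=\sA_{\bC'}$. The entries $A_{aa'}$, the tiles, and the numbers $m_{uv}$ and $\theta_v$ below are those of $\bC'$ at size $\ell'$.

By \eqref{eq:entries} and \eqref{eq:conb}, $A_{aa'}=0$ for distinct pixels $a,a'$ in one block of size $\ell$. Hence $\sB_i\sA\sB_i^\top$ is diagonal. Using $\sA^2\preceq\sA$, we get
\[
\|\sA\sB_i^\top\|^2\le\max_{a\in(i+Q_\ell)\cap\Omega}A_{aa}\le(\ell')^{-2}\sum_{i':\ (i'+Q_{\ell'})\cap(i+Q_\ell)\ne\emptyset}C'_{i'i'} .
\]
Each $i'$ occurs for at most $4(\ell')^2$ positions $i$, so $\sum_i\|\sA\sB_i^\top\|^2\le4\tr\bC'\le4\kappa(\ell')^2$. The symmetric matrix $(|C_{ij}|)$ has row sums at most $\gamma$, and hence spectral norm at most $\gamma$. The left side of \eqref{eq:prop1} is therefore at most
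\[
\ell^{-2}\gamma\Bigl(\sum_i\|\sA\sB_i^\top\|^2\Bigr)^{1/2}\Bigl(\sum_j\|\sB_j\cV\|_F^2\Bigr)^{1/2}
\le2\gamma\sqrt\kappa\,\frac{\ell'}{\ell}\|\cV\|_F\le\gamma\mu\|\cV\|_F .
\]

For \eqref{eq:prop2}, we may assume $\|\cV\|_\infty=1$. Write $u\sim a$ if the tile $u$ meets $a-Q_{\ell'}$, and $v\approx i$ if the tile $v$ meets $i+Q_\ell-Q_{\ell'}$. Each pixel $a$ has at most four tiles $u\sim a$. Each tile $v$ has at most $9(\ell')^2$ positions $i$ with $v\approx i$. For fixed $a$, the map $(o,a')\mapsto(a-o,a'-o)$ is injective, so \eqref{eq:entries} gives
\[
|\cF_{ij}(\cV)(a,k)|\le\sum_{a'\in(i+Q_\ell)\cap\Omega}|A_{aa'}|\le\sum_{v\approx i}\ \sum_{u\sim a}m_{uv}.
\]
By the triangle inequality, $\|\cE\odot\cF_{ij}(\cV)\|_F\le\sum_{v\approx i}z_v$, where $z_v\ge0$ is defined by
\[
z_v^2=\sum_{a,k}\cE(a,k)^2\Bigl(\sum_{u\sim a}m_{uv}\Bigr)^2\le4\sum_{a,k}\cE(a,k)^2\sum_{u\sim a}m_{uv}^2 .
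\]
Constraint \eqref{eq:cond} gives $\sum_vz_v^2/\theta_v\le16\|\cE\|_F^2$. The Cauchy--Schwarz inequality then gives $\sum_vz_v\le4\sqrt\kappa\|\cE\|_F$. The left side of \eqref{eq:prop2} is thus at most
\[
\ell^{-2}\gamma\sum_i\sum_{v\approx i}z_v\le36\gamma\sqrt\kappa\,(\ell'/\ell)^2\|\cE\|_F\le\gamma\mu\|\cE\|_F .\qedhere
\]
\end{proof}

Third, we bound the bias of the filter returned by one matching step. For a pass with current error $\cE=\cL-\cL^p$, define
\begin{equation}\label{eq:H}
H=\Delta^2+\Theta\sqrt{n\Psi}\,\|\cE\|_F+\Theta^2n\bigl(\Psi+\sigma\Psi_0+\tau\sqrt\Psi\bigr).
\end{equation}

\begin{proposition}\label{prop:step}
Let $\sA^+=\Match(\sA,\mathbb{A})$ be a call made by Algorithm~\ref{alg}. Conditionally on everything computed before the call,
\[
\E\|\cL-\sA^+\cL\|_F^2\le9\|\cL-\sA\cL\|_F^2+c_1H,
\]
where $c_1$ is an absolute constant.
\end{proposition}

\begin{proof}
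Let $\cY'=\cL+\cW'$ and $\cY''=\cL+\cW''$ be the two refills, which are conditionally independent. Put $\cU=\sA\cL$, $\beta=\|\cL-\cU\|_F$, and
\[
\eta=\sup_{\mathscr{H}\in\mathbb{A}}\bigl|\langle\sA\cY',\mathscr{H}\sA\cY''\rangle-\langle\cU,\mathscr{H}\cU\rangle\bigr| .
\]
Let $\sA^\circ$ be the filter from Lemma~\ref{lem:oracle}. The choice of $\sA^+$ implies
\[
\langle\cU,(\Id-\sA^+)\cU\rangle\le\langle\cU,(\Id-\sA^\circ)\cU\rangle+2\eta+1 .
\]
By \eqref{eq:contraction}, the left side is at least $\|(\Id-\sA^+)\cU\|_F^2$. Moreover, $\cV\mapsto\langle\cV,(\Id-\sA^\circ)\cV\rangle^{1/2}$ is a seminorm bounded by $\|\cdot\|_F$. Its value at $\cU$ is therefore at most $\|\cU-\cL^\circ\|_F+1\le\beta+\Delta+1$. It follows that
\[
\|\cL-\sA^+\cL\|_F\le\beta+\|(\Id-\sA^+)\cU\|_F\le2\beta+\Delta+2+\sqrt{2\eta},
\]
and hence
\begin{equation}\label{eq:bias}
\|\cL-\sA^+\cL\|_F^2\le8\beta^2+6\Delta^2+24+12\eta .
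\end{equation}

Next, we estimate $\E\eta$. For $\mathscr{H}=\sA_{\bC}$, the difference in the definition of $\eta$ equals
\begin{equation}\label{eq:two}
\ell^{-2}\sum_{i,j}C_{ij}\langle\cW',\cF_{ij}(\sA\cY'')\rangle+\ell^{-2}\sum_{i,j}C_{ij}\langle\cW'',\cF_{ij}(\cU)\rangle .
\end{equation}
Let $\cW$ be as in \eqref{eq:W}, and let $\cF$ be a fixed tensor with at most $\chi$ nonzero entries per cell. Given the mask, the Gaussian part of $\langle\cW,\cF\rangle$ is centered with variance at most $q^{-2}J(\chi\tau^2+\sigma^2)\|\cF\|_F^2$. The other part is a sum over cells of independent centered variables, whose ranges have lengths $q^{-1}|\langle\cE_c,\cF\rangle|$. We also have $\sum_c\langle\cE_c,\cF\rangle^2\le\chi\|\cE\odot\cF\|_F^2$. By Hoeffding's lemma, $\langle\cW,\cF\rangle$ is $\nu(\cF)$-sub-Gaussian, where $\nu$ is the seminorm
\[
\nu(\cF)=q^{-1}\sqrt J\,\bigl(\sqrt\chi\,\|\cE\odot\cF\|_F+(\sqrt\chi\,\tau+\sigma)\|\cF\|_F\bigr).
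\]

Fix a tensor $\cV=\cV_1+\cV_2$. There are at most $16n^2$ pairs $(i,j)$, so \eqref{eq:max} gives
\[
\E\max_{i,j}\frac{|\langle\cW,\cF_{ij}(\cV)\rangle|}{\nu(\cF_{ij}(\cV))}\lesssim\sqrt\Lambda .
\]
Pairs with zero denominator have zero numerator almost surely and are omitted. We bound the weighted sum of the denominators by Lemma~\ref{lem:prop}. For $\cV_1$ we use \eqref{eq:prop2}, \eqref{eq:prop1}, and $\|\cV_1\|_F\le\sqrt n\|\cV_1\|_\infty$. For $\cV_2$ we use \eqref{eq:prop1} and $\|\cE\|_\infty,\sigma,\tau\le1$. This yields
\begin{multline}\label{eq:sup}
\E\sup_{\bC}\ \ell^{-2}\sum_{i,j}|C_{ij}|\,|\langle\cW,\cF_{ij}(\cV)\rangle|\\
\lesssim\frac{\sqrt{J\Lambda}}{q}\,\gamma\mu\Bigl[\|\cV_1\|_\infty\bigl(\sqrt\chi\,\|\cE\|_F+(\sqrt\chi\,\tau+\sigma)\sqrt n\bigr)+\sqrt\chi\,\|\cV_2\|_F\Bigr].
\end{multline}

For the second sum in \eqref{eq:two}, we take $\cV_1=\cL$ and $\cV_2=\cU-\cL$. For the first sum, we condition on the copy $(\cM,\widetilde{\cS},\widetilde{\cN})$ that defines $\cY''$ and split $\sA\cY''$ into
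\[
\cV_1=\cL+q^{-1}\sA(\cM\odot\widetilde{\cN}),\qquad
\cV_2=\cU-\cL+\sA\bigl((q^{-1}\cM-1)\odot\cE+q^{-1}\cM\odot\widetilde{\cS}\bigr).
\]
Since $\|\sA\|\le1$, the entries of $\sA(\cM\odot\widetilde{\cN})$ are, given $\cM$, centered Gaussians of variance at most $J$. Using \eqref{eq:max} for $\cV_1$ and the triangle inequality for $\cV_2$, we get
\[
\E\|\cV_1\|_\infty\lesssim q^{-1}\sqrt{J\Lambda},\qquad
\E\|\cV_2\|_F\le\beta+q^{-1}\bigl(\|\cE\|_F+\tau\sqrt{Jn}\bigr).
\]
Substituting into \eqref{eq:sup} and then using \eqref{eq:table}, we obtain
\begin{align*}
\E\eta&\lesssim\frac{J\Lambda}{q^2}\,\gamma\mu\Bigl[\sqrt\chi\,\bigl(\beta+\|\cE\|_F+\tau\sqrt n\bigr)+\sigma\sqrt n\Bigr]\\
&\lesssim\Theta\Bigl[\sqrt{n\Psi}\,\bigl(\beta+\|\cE\|_F\bigr)+n\bigl(\tau\sqrt\Psi+\sigma\Psi_0\bigr)\Bigr].
\end{align*}
By Young's inequality, the contribution of the term with $\beta$ to $12\,\E\eta$ is at most $\beta^2$ plus a constant multiple of $\Theta^2n\Psi$. The claim follows from \eqref{eq:bias} and $\Theta^2n\Psi\ge1$.
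\end{proof}

Lastly, we show that each pass halves the squared error, up to an additive term of the desired size.

\begin{theorem}\label{thm:upper}
Consider the damage model of section~\ref{sec:intro} with $d\in\{1,2\}$, $\rho\in(0,1]$, and $\sigma,\tau\in[0,1]$. Let
\[
\Gamma=\rho^{-4}\Lambda^{14}\,6^{4\sqrt s},\qquad s=\log_2(\ell_+/\ell_-).
\]
For every $\cL\in[0,1]^{I\times I\times B}$, the output of Algorithm~\ref{alg} satisfies
\[
\frac1n\,\E\|\widehat{\cL}-\cL\|_F^2\lesssim\Gamma\bigl(\Psi+\sigma\Psi_0+\tau\sqrt\Psi\bigr)+\frac{9^{\sqrt s}}{n}\min_{\cL^\circ\in\mathbb{F}}\|\cL-\cL^\circ\|_F^2 .
\]
For fixed $\rho$, we have $\Gamma=n^{o(1)}$, and $\Gamma$ is polylogarithmic in $n$ if $\ell_-=\ell_+$.
\end{theorem}

\begin{proof}
Fix a pass and condition on the earlier passes. The identity has zero bias, so repeated use of Proposition~\ref{prop:step} gives $\E\|\cL-\sA_T\cL\|_F^2\lesssim9^TH$ and $\E\|\cL-\sA_{\rm sp}\cL\|_F^2\lesssim H$.

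Let $\mathscr{K}=\sA_{\rm sp}\sA_T$. Its matrix is $\boldsymbol{A}\otimes\boldsymbol{\Pi}$, where $\boldsymbol{A}$ is the matrix \eqref{eq:entries} of $\sA_T$ and $\boldsymbol{\Pi}$ is the $B\times B$ matrix of $\sA_{\rm sp}$. Thus $0\preceq\mathscr{K}\preceq\Id$. Since $\cL-\mathscr{K}\cL=(\cL-\sA_{\rm sp}\cL)+\sA_{\rm sp}(\cL-\sA_T\cL)$, we have
\begin{equation}\label{eq:finalbias}
\E\|\cL-\mathscr{K}\cL\|_F^2\lesssim9^TH .
\end{equation}

Let $\cY=\cL+\cW$ be the last refill of the pass. Given $\mathscr{K}$, independence across cells gives
\[
\E\|\mathscr{K}\cW\|_F^2\le\frac1q\Bigl(\sum_c\|\mathscr{K}\cE_c\|_F^2+J\tau^2\sum_c\|\mathscr{K}\boldsymbol{1}_c\|_F^2+J\sigma^2\tr\mathscr{K}^2\Bigr).
\]
Let $\Sigma$ be the sum of the absolute entries of $\mathscr{K}$ whose two indices lie in a common cell. Because $\mathscr{K}^2\preceq\mathscr{K}$ and $\|\cE\|_\infty\le1$, both sums over $c$ and the trace are at most $\Sigma$. We now use \eqref{eq:entries}, together with \eqref{eq:conc} if $d=1$ and the trace bound in \eqref{eq:cona} if $d=2$. This gives
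\[
\Sigma\le2\kappa I^{2-d}\ell_-^d\tr\boldsymbol{\Pi}.
\]
If $R<Kr\ell_-^d$, then $\tr\boldsymbol{\Pi}\le6R\Lambda^2$. Otherwise $\tr\boldsymbol{\Pi}=B$ and $Kr\ell_-^d=R_*$. In both cases $\Sigma\lesssim\Lambda^4n\Psi$, and therefore
\begin{equation}\label{eq:finalvar}
\E\|\mathscr{K}\cW\|_F^2\le3J\Sigma/q\lesssim\Theta^2n\Psi\le H .
\end{equation}

The projection in \eqref{eq:update} does not increase the distance to $\cL$, and $\cW$ has mean zero given $\mathscr{K}$. Hence \eqref{eq:finalbias} and \eqref{eq:finalvar} give $\E\|\cL^{p+1}-\cL\|_F^2\lesssim9^TH$. We apply Young's inequality to the middle term of \eqref{eq:H} and remove the conditioning. For an absolute constant $c_2$,
\[
\E\|\cL^{p+1}-\cL\|_F^2\le\frac12\,\E\|\cL^p-\cL\|_F^2+c_2\Bigl[9^T\Delta^2+81^T\Theta^2n\bigl(\Psi+\sigma\Psi_0+\tau\sqrt\Psi\bigr)\Bigr].
\]
The initial squared error is at most $n$, so after $\lceil\Lambda\rceil$ passes its contribution is at most $1\le n\Psi$. Finally, $q\ge\rho/J$ and $J\lesssim\Lambda^{3/2}$ give $\Theta\lesssim4^T\Lambda^7\rho^{-2}$. Since $T\le\sqrt s+1$, we have $81^T\Theta^2\lesssim\Gamma$ and $9^T\lesssim9^{\sqrt s}$. Summing the geometric series completes the proof.
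\end{proof}

\section{Application to HSI Denoising and Dead Line Removal}\label{sec:app}

In this section, we compare Theorem~\ref{thm:upper} with the minimax risk
\[
\mathfrak{M}=\inf_{\widetilde{\cL}}\ \sup\ \frac1n\,\E\|\widetilde{\cL}-\cL\|_F^2 .
\]
The supremum is over $\cL\in\mathbb{F}$ and the contents of the dead cells. The infimum is over all estimators, with no limit on computation.

\subsection{A lower bound}

\begin{theorem}\label{thm:lower}
Let $K\ge12$ and $d\in\{1,2\}$. For all $\rho\in(0,1]$ and $\sigma,\tau\in[0,1]$,
\[
\mathfrak{M}\gtrsim(1-\rho)\Bigl(\min\Bigl\{1,\frac{R_*}{I^d}\Bigr\}+\frac{\min\{R,\psi\}}{B}\Bigr).
\]
The bound holds already on a subclass of $\mathbb{F}$ for which the partitions in (NL) are fixed and known.
\end{theorem}

\begin{proof}
For a set $Z$ of cells, consider the tensors $\cL_\omega=\sum_{c\in Z}\omega_c\boldsymbol{1}_c$ with $\omega\in\{0,1\}^Z$. Suppose that they all belong to $\mathbb{F}$, with partitions that do not depend on $\omega$. Draw $\omega$ uniformly and let $\cD$ vanish on dead cells. Given the data, $\omega_c$ is still uniform for each dead cell $c\in Z$. Each entry of such a cell contributes at least $1/4$ to the expected squared error, so
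\begin{equation}\label{eq:bayes}
\mathfrak{M}\ge\frac{(1-\rho)|Z|}{4I^dB}.
\end{equation}

We first give conditions on $Z$ that imply (NL). A cell is specified by its band and its \emph{site} in $\{0,\dots,I-1\}^d$, which is a column if $d=1$ and a pixel if $d=2$. Regard $\omega$ as an array indexed by sites and bands, extended by zero. A \emph{window} is the restriction of this array to the sites $x+\{0,\dots,\ell-1\}^d$, with all bands. Its \emph{class} is $x$ modulo $\ell$.

Divide $\mathbb{P}_\ell$ into residue classes modulo $\ell$. If $d=1$, divide each class further into the blocks that cross the top edge of the image, those that cross the bottom edge, and the rest. This gives at most $3\ell^2$ families of pairwise disjoint blocks. Within a family, the blocks are the images of windows of one class under a single linear map. Put $K'=\lfloor K/3\rfloor$. Then (NL) holds at size $\ell$, with a partition independent of $\omega$, if every class of windows satisfies one of the following conditions.
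\begin{itemize}
\item[(A)] The cells of $Z$ occupy, over all windows of the class, at most $r$ distinct coordinates.
\item[(B)] At most $K'r$ windows of the class meet $Z$.
\end{itemize}
Under (A), each family is one group. Under (B), divide the windows that meet $Z$ into at most $K'$ sets of size at most $r$, and add the other windows, which are zero, to any one set.

Let $g=\lfloor(K'r)^{1/d}\rfloor-1$. Since $K\ge12$, we have $g\ge1$ and $g^d\gtrsim Kr$. If the sites of $Z$ lie in a cube of side at most $g\ell$, then at most $(g+1)^d\le K'r$ windows of a class meet $Z$, and (B) holds. We now make three choices of $Z$.

(i) Take all bands and a cube of sites of side $m=\min\{I,g\ell_-,\lfloor R^{1/d}\rfloor\}$. Condition (B) holds for all $\ell\ge\ell_-$. There are at most $m^d\le R$ distinct nonzero spectra, so (G) holds. We have $|Z|\gtrsim B\min\{I^d,R_*\}$.

(ii) Let $\bar\ell=\max\{\ell_-,\lceil(r/R)^{1/d}\rceil\}$. Take the first $R$ bands and a cube of sites of side $\min\{I,g\bar\ell\}$. Then (G) holds, and (B) holds for $\ell\ge\bar\ell$. If $\ell_-\le\ell<\bar\ell$, then $\ell^dR\le r$ and (A) holds. We have $|Z|\gtrsim\min\{I^dR,\ Kr(R\ell_-^d+r)\}$.

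(iii) Choose $\min\{r,\ell_+^dR\}$ cells in the first $R$ bands with sites in $\{0,\dots,\ell_+-1\}^d$. Let $Z$ consist of their translates by $\ell_+\mathbb{Z}^d$ inside the image. Again (G) holds. Every size $\ell$ in (NL) divides $\ell_+$, so all translates of one cell occupy the same coordinate in the windows of a class. Thus (A) holds. We have $|Z|=I^d\min\{R,r/\ell_+^d\}$.

Applying \eqref{eq:bayes} to the three choices and averaging proves the theorem.
\end{proof}

\subsection{The minimax rate}

The two theorems match in the regime $\psi\le R$. This is the regime in which the rate $\Psi$ improves, up to a constant, on the value $R/I^d+R/B$ associated with the global prior alone.

\begin{corollary}\label{cor:minimax}
Let $K\ge12$, $\psi\le R$, and $\tau=0$. Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $\sigma=0$ and $d\in\{1,2\}$;
\item[(b)] $\sigma\le1$, $d=1$, and either $Kr\ell_+^2\ge I^2$ or $B\le r$.
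\end{enumerate}
Then the output of Algorithm~\ref{alg} satisfies
\[
(1-\rho)\Psi\ \lesssim\ \mathfrak{M}\ \le\ \sup_{\cL\in\mathbb{F}}\frac1n\,\E\|\widehat{\cL}-\cL\|_F^2\ \lesssim\ \Gamma\Psi .
\]
In particular, for fixed $\rho\in(0,1)$, MMR is minimax optimal up to a factor $n^{o(1)}$. The upper bound does not require $K\ge12$ or $\psi\le R$.
\end{corollary}

\begin{proof}
The condition $\psi\le R$ implies $R_*\le Kr\ell_-^d\le I^d$, so Theorem~\ref{thm:lower} gives the lower bound. In case (a), Theorem~\ref{thm:upper} gives the upper bound. In case (b), it suffices to show $\Psi_0\le3\Psi$. We have
\[
\Psi_0\le\frac{\sqrt{R_*}}{I}+\frac{r\sqrt K}{I\sqrt B}+\frac{\sqrt r}{\ell_+\sqrt B}.
\]
The first term is at most $R_*/I\le\Psi$. The second is at most $(1+Kr^2/B)/I\le\Psi$. The third is at most the second if $Kr\ell_+^2\ge I^2$, and at most $r/(\ell_+B)\le\Psi$ if $B\le r$.
\end{proof}

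\subsection{Several scales versus one scale}

The ablation experiments in \cite{liu} suggest that combining low-rank priors of different scales is beneficial. For the priors considered here, the benefit can be a power of the image size.

\begin{corollary}\label{cor:scales}
Let $d=1$, $\tau=0$, $\sigma\le1$, $K\ge12$, and $R\le r$. Suppose that $\delta:=Kr^2/(IR)\le1$.
\begin{enumerate}
\item[(i)] If $\ell_-=1$ and $\ell_+=I$, then the mean squared error of Algorithm~\ref{alg} on $\mathbb{F}$ is $\lesssim\Gamma\,(R/I+\delta R/B)$.
\item[(ii)] If $\ell_-=\ell_+$, whatever their common value, then $\mathfrak{M}\gtrsim(1-\rho)(R/I+\sqrt\delta\,R/B)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The assumptions give $R_*=R\le I$. In (i), $\psi\le3Kr^2/I=3\delta R$, and the upper bound in Corollary~\ref{cor:minimax}(b) applies. In (ii), with common size $\ell$, we have $\psi\ge KrR\ell/I+r/\ell\ge2\sqrt\delta\,R$, and Theorem~\ref{thm:lower} applies.
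\end{proof}

For $B=R=1$, the two rates are $Kr^2/I$ and $\sqrt{Kr^2/I}$. Thus, up to the factor $\Gamma$, the error of MMR with unknown groups at all sizes is at most the square of the best worst-case error obtainable from known groups at one size.

\subsection{High-rank matrix completion}

\begin{corollary}\label{cor:matrix}
Let $N$ be a power of four and $r\le B$. Suppose that the rows of $\boldsymbol{L}\in[0,1]^{N\times B}$ lie in a union of $K$ unknown subspaces of dimension at most $r$. Suppose that each entry is observed exactly and independently with probability $\rho$. Then a polynomial-time estimator satisfies
\[
\frac{1}{NB}\,\E\|\widehat{\boldsymbol{L}}-\boldsymbol{L}\|_F^2\lesssim\rho^{-4}\log_2^{14}(8NB)\Bigl(\frac{Kr}{N}+\frac rB\Bigr).
\]
If $K\ge12$, every estimator has worst-case error $\gtrsim(1-\rho)\min\{1,Kr/N+r/B\}$.
\end{corollary}

\begin{proof}
Regard the rows as the spectra of $N=I^2$ pixels. Take $d=2$, $\ell_-=\ell_+=1$, $R=B$, and $\sigma=\tau=0$. Then $\mathbb{F}$ is exactly the stated class of matrices, and
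\[
\frac{Kr}{N}+\frac rB\le\frac{\psi}{B}\le\Psi\le\frac{3Kr}{N}+\frac rB .
\]
Apply Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

The bound remains informative when $Kr$ is much larger than $B$, in which case $\boldsymbol{L}$ may have full rank. The subspaces may intersect or be arbitrarily close, and the groups may have any sizes.

\section{Conclusions}\label{sec:concl}

We have determined, up to a factor $n^{o(1)}$ and under the conditions of Corollary~\ref{cor:minimax}, the minimax error for removing a constant fraction of random dead lines under global and multi-scale nonlocal low-rank priors. The MMR algorithm attains this error in polynomial time without knowing the groups. The rate shows that a range of block sizes can be polynomially more informative than any single size.

Several limitations remain. The positions of the dead lines are assumed known, so arbitrary stripes at unknown positions are not covered. We do not claim that the Gaussian stripe term $\tau\sqrt\Psi$, the noise term $\sigma\Psi_0$ outside the cases of Corollary~\ref{cor:minimax}, or the dependence on $\rho$ is optimal. The factor $\Gamma$ and the semidefinite programs are large, and we report no experiments. It is open whether a practical method such as that of \cite{liu} attains the same rate.

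\end{document}
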